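# Tight Rates for Collaborative Local Ranking under Every Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapicioglu, Rosenberg, Schapire and Jebara showed that, given $d$ examples, the local ranking loss of $m\times n$ matrices of rank $r$ generalizes at the rate $\sqrt{r(m+n)\ln(mn/r)/d}$. We replace this worst-case rate with rates that are correct up to absolute constants for every distribution of users and candidate sets, every rank, and every sample size. We first determine the uniform generalization gap under the least favorable user behavior. We then determine the minimax excess risk, which is an explicit function of how often each item is shown to each user. A single algorithm attains this risk without knowing the distribution. The two rates can be far apart: there are tasks where our algorithm has excess risk $O(d^{-1/3})$, while every learner that outputs a matrix of the given rank has excess risk at least $1/16$.

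## 1 Introduction

A recommendation system usually sees a user pick one item from a limited set of candidates, such as the restaurants in one neighborhood. Kapicioglu et al. [7] formalized learning from such choices as collaborative local ranking. Their main theorem concerns $m$ users, $n$ items and $d$ examples. It states that, with probability at least $1-\delta$, the expected loss of every score matrix of rank at most $r$ exceeds its training loss by at most

$$2\sqrt{\frac{2r(m+n)\ln(16emn/r)}{d}}+\sqrt{\frac{2\ln(2/\delta)}{d}}. \tag{1}$$

The logarithm in Equation 1 can be removed by existing methods. Alon et al. [3] used Warren's theorem to show that triplet comparisons of Euclidean embeddings have VC dimension linear in the number of parameters. The same argument, followed by chaining, gives the rate $\sqrt{r(m+n)/d}$ here, and we regard this rate as known. However, it charges the same amount for every user and every item. In applications, activity is skewed, each user meets few items, and candidate sets vary in size. The rate can then be vacuous on tasks that are easy.

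Other work addresses parts of this issue. Park et al. [12] and Negahban et al. [11] obtained rates that are optimal up to logarithms, under logit choice models and conditions on the sampling. Foygel et al. [5] and Xi et al. [17] studied matrix completion under non-uniform sampling. Shah et al. [13] related the error of estimating a single score vector to the comparison graph. For binary classification, Mathiasen et al. [9] recently found the optimal excess risk in terms of the VC dimension and the loss of the best hypothesis. We know of no earlier result that gives the rate of local ranking for a given distribution of users and candidate sets.

We give that rate for every such distribution, with no assumption on how users choose. The answer involves an explicit functional $\Phi$ of a probability matrix, which never exceeds $2\sqrt{r(m+n)/d}$ and can be independent of $m$ and $n$. Let $p$ record how often items are shown to users, and let $q$ record how often they are chosen.

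- The gap in Equation 1 is at most of order $\Phi(p)+\Phi(q)$, plus a confidence term. Its worst expected value over user behavior has order exactly $\max_q\Phi(q)$ (Theorem 1).
- The minimax excess risk has order exactly $\Phi(p)$ (Theorems 2 and 3).
- Learners that output a matrix of rank $r$ cannot always attain the second rate (Proposition 1).

These results are statistical. We do not optimize the absolute constants, and we make no claim about running time.

Section 2 defines the problem and $\Phi$. Section 3 proves the generalization bound and its tightness. Section 4 proves a lower bound for all learners, and Section 5 derives an algorithm that matches it. Section 6 works out examples, and Section 7 concludes.

## 2 Problem Formulation

We use the model of [7], without time stamps. A *query* $(u,C)$ consists of a user $u\in[m]$ and a candidate set $C\subseteq[n]$ with $|C|\ge2$. An *example* $z=(u,C,i)$ also records the chosen item $i\in C$. Every distribution $\mathcal D$ on examples factors into a *query distribution* $\mu(u,C)$ and a *choice rule* $\kappa(i\mid u,C)$. The sample $S$ consists of $d$ independent examples $z_a=(u_a,C_a,i_a)$ from $\mathcal D$.

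Let $\mathcal M_r$ be the set of real $m\times n$ matrices of rank at most $r$, where $r\ge1$. Write $C^i=C\setminus\{i\}$, and write $[\![\cdot]\!]$ for an indicator. The *local ranking loss* is

$$L_M(u,C,i)=\frac1{|C^i|}\sum_{j\in C^i}\ell_M(u,i,j),\qquad \ell_M(u,i,j)=[\![M_{ui}\le M_{uj}]\!].$$

We denote its means under $\mathcal D$ and $S$ by $L_{\mathcal D}(M)$ and $L_S(M)$. The quantity bounded in Equation 1 is the *generalization gap*

$$\Delta=\max_{M\in\mathcal M_r}\big(L_{\mathcal D}(M)-L_S(M)\big).$$

A *ranker* $A$ maps each query to a distribution over orderings of its candidates. Its loss $L_A(u,C,i)$ is the expected fraction of $C^i$ placed above $i$. A matrix becomes a ranker once its ties are broken, which cannot increase its loss. A *learner* maps $S$ to a ranker $A_S$. The *minimax excess risk* of $\mu$ is

$$\mathcal E(\mu)=\inf_{\text{learners}}\ \sup_\kappa\ \Big(\mathbb E\,L_{\mathcal D}(A_S)-\min_{M\in\mathcal M_r}L_{\mathcal D}(M)\Big).$$

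We call a pair $(u,j)$ a *cell*. The *exposure matrix* $p$ and the *choice matrix* $q$ are

$$p_{uj}=\sum_{C\ni j}\frac{\mu(u,C)}{|C|},\qquad q_{uj}=\sum_{C\ni j}\mu(u,C)\,\kappa(j\mid u,C).$$

The entries of each sum to one. The matrix $p$ depends only on $\mu$, and it equals $q$ when users choose uniformly.

**Definition 1 (Complexity).** Let $\varphi(t)=\min\{t,\sqrt{t/d}\}$. For a nonnegative vector $y$ with sorted entries $y_{(1)}\ge y_{(2)}\ge\cdots$, padded with zeros if necessary, let

$$\psi(y)=\sum_{l\le r}\varphi(y_{(l)})+r\,\varphi\Big(\frac{\tau(y)}r\Big),\qquad \tau(y)=\sum_{l>r}y_{(l)}.$$

For a nonnegative $m\times n$ matrix $x$, sum over its rows and columns:

$$\Phi(x)=\sum_{u=1}^m\psi(x_{u,\cdot})+\sum_{j=1}^n\psi(x_{\cdot,j}).$$

The split into a head and a tail is familiar from the study of Rademacher sums [10]. The function $\varphi$ is increasing, concave and subadditive. By Cauchy–Schwarz,

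$$\psi(y)\le\min\Big\{\|y\|_1,\sqrt{2r\|y\|_1/d}\Big\},\qquad\text{and so}\qquad \Phi(p),\ \Phi(q)\le2\sqrt{\frac{r(m+n)}d}. \tag{2}$$

We also use $\theta(t)=\min\{1,(dt)^{-1/2}\}$, with $\theta(0)=1$. It satisfies

$$t\,\theta(t)=\varphi(t),\qquad \frac1{\theta(t)}-1\le d\,\varphi(t),\qquad d\,t\,\theta(t)^2\le1. \tag{3}$$

The notation $\asymp$ means equality up to absolute constant factors.

## 3 A Tight Bound on the Generalization Error

Like [7], we first treat examples with two candidates and then reduce the general case to them. The difference is that each user, item and cell is handled at its own accuracy.

**Definition 2 (Schedule).** A *schedule* $\Lambda$ consists of numbers $\alpha_u,\beta_j,\gamma_{uj}\in(0,1]$. With $h(t)=1/t-1$, its *tolerances* and its *cost* are

$$\lambda_{uj}=\min\{\gamma_{uj},\max\{\alpha_u,\beta_j\}\},\qquad \operatorname{cost}(\Lambda)=r\sum_uh(\alpha_u)+r\sum_jh(\beta_j)+\sum_{u,j}h(\gamma_{uj}).$$

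A cell thus has a small tolerance if we pay for both of its latent vectors, or if we pay for the cell alone. Let $\bar\lambda(u,C)$ be the mean of $\lambda_{uj}$ over $j\in C$. Then

$$\frac1{|C^i|}\sum_{j\in C^i}\lambda_{uj}\le2\bar\lambda(u,C),\qquad \mathbb E_\mu\,\bar\lambda=\langle p,\lambda\rangle. \tag{4}$$

We use two classical facts.

- *Warren's bound* [14, Corollary 3]. If $N\ge P$, then $N$ polynomials of degree at most 2 in $P$ real variables have at most $(16eN/P)^P$ sign patterns in $\{-,0,+\}^N$.
- *The chaining bound* [4, Section 3]. There is an absolute constant $K_0\ge1$ such that every $F\subseteq\{0,1\}^N$ of VC dimension at most $v$ satisfies $\mathbb E\max_{f\in F}\sum_a\sigma_af_a\le K_0\sqrt{vN}$.

Throughout, the $\sigma_a$ are independent uniform signs, and $K=9K_0^2$. The first lemma bounds a Rademacher average with an offset, in the spirit of [8].

**Lemma 1.** *For every schedule and every finite list of triples $(u_a,i_a,j_a)$,*

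$$\mathbb E_\sigma\max_{M\in\mathcal M_r}\sum_a\sigma_a\ell_M(u_a,i_a,j_a)\le\sum_a(\lambda_{u_ai_a}+\lambda_{u_aj_a})+K\operatorname{cost}(\Lambda).$$

*Proof.* For $l\ge0$, let $I_l$ be the set of indices with $2^{-l-1}<\max\{\lambda_{u_ai_a},\lambda_{u_aj_a}\}\le2^{-l}$. Let $R_l$ be the left side of the claim with the sum restricted to $I_l$. The left side is at most $\sum_lR_l$. Since $\ell_M\in\{0,1\}$, we have $R_0\le|I_0|/2$.

Fix $l\ge1$ with $I_l$ nonempty, and write $M=UV^T$ with $r$ columns in each factor. Take as variables the rows $U_u$ with $\alpha_u\le2^{-l}$, the rows $V_j$ with $\beta_j\le2^{-l}$, and the entries $M_{uj}$ with $\gamma_{uj}\le2^{-l}$. The number of scalar variables is

$$P_l=r\,\#\{u:\alpha_u\le2^{-l}\}+r\,\#\{j:\beta_j\le2^{-l}\}+\#\{(u,j):\gamma_{uj}\le2^{-l}\}.$$

Every cell used in $I_l$ has tolerance at most $2^{-l}$. Its entry is therefore either a variable or the inner product of two variable rows. Hence each difference $M_{u_ai_a}-M_{u_aj_a}$ with $a\in I_l$ is a fixed polynomial of degree at most 2 in these variables.

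If the losses shattered $9P_l$ indices, Warren's bound would give $2^9\le144e$, which is false. The chaining bound and the AM–GM inequality now give

$$R_l\le3K_0\sqrt{P_l|I_l|}\le2^{-l-1}|I_l|+\tfrac K2\,2^lP_l.$$

By the definition of $I_l$, the sum $\sum_{l\ge0}2^{-l-1}|I_l|$ is at most $\sum_a(\lambda_{u_ai_a}+\lambda_{u_aj_a})$. Finally, $\sum_{l\ge1}2^l[\![t\le2^{-l}]\!]\le2h(t)$ for $t\in(0,1]$, so $\sum_{l\ge1}2^lP_l\le2\operatorname{cost}(\Lambda)$. □

We extend this to candidate sets by the sampling argument of [7]. We allow some comparisons to be dropped, which will be needed in Section 5. Write $k_a=|C_a|-1$.

**Lemma 2.** *For every schedule, every finite list of examples, and all fixed subsets $J_a\subseteq C_a\setminus\{i_a\}$,*

$$\mathbb E_\sigma\max_{M\in\mathcal M_r}\sum_a\frac{\sigma_a}{k_a}\sum_{j\in J_a}\ell_M(u_a,i_a,j)\le\sum_a\frac1{k_a}\sum_{j\in J_a}(\lambda_{u_ai_a}+\lambda_{u_aj})+K\operatorname{cost}(\Lambda).$$

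*Proof.* Draw each $j_a$ uniformly from $C_a\setminus\{i_a\}$, independently of $\sigma$. The quantity being maximized is the expectation of $\sum_{a:\,j_a\in J_a}\sigma_a\ell_M(u_a,i_a,j_a)$ over these draws. Moving this expectation outside the maximum can only increase the value. Apply Lemma 1 to the retained triples and average over the draws. □

The next two lemmas connect $\Phi$ to our upper bounds and to our lower bounds, respectively.

**Lemma 3.** *For every nonnegative matrix $x$, some schedule satisfies $\langle x,\lambda\rangle\le\Phi(x)$ and $\operatorname{cost}(\Lambda)\le d\,\Phi(x)$.*

*Proof.* Mark the $r$ largest cells of each row and of each column, breaking ties arbitrarily and marking all cells if there are fewer than $r$. Set $\gamma_{uj}=\theta(x_{uj})$ on marked cells and $\gamma_{uj}=1$ elsewhere. Let $\tau_u=\tau(x_{u,\cdot})$ and $\tau'_j=\tau(x_{\cdot,j})$, and set $\alpha_u=\theta(\tau_u/r)$ and $\beta_j=\theta(\tau'_j/r)$.

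A marked cell contributes at most $\varphi(x_{uj})$ to $\langle x,\lambda\rangle$, and this is a head term of $\Phi(x)$. An unmarked cell lies in the tails of both its row and its column, and it has $\lambda_{uj}\le\alpha_u+\beta_j$. The unmarked cells therefore contribute at most

$$\sum_u\tau_u\alpha_u+\sum_j\tau'_j\beta_j=\sum_ur\varphi(\tau_u/r)+\sum_jr\varphi(\tau'_j/r).$$

This proves the first claim. The second follows by applying $h(\theta(t))\le d\varphi(t)$ to each term of the cost. □

A *block structure* is a partition of the cells of one of two kinds. In the first kind, the items are colored with $r$ colors, and a block consists of the cells of one color in one row. In the second kind, the users are colored with $r$ colors, and a block consists of the cells of one color in one column. We write $b(u,j)$ for the block containing $(u,j)$, and $x(b)$ for the sum of $x$ over block $b$.

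**Lemma 4.** *For every nonnegative matrix $x$, some block structure satisfies $\sum_b\varphi(x(b))\ge\Phi(x)/38$.*

*Proof.* Color the coordinates of a nonnegative vector $y$ independently and uniformly with $r$ colors. Let $Y_c$ be the total mass of color $c$, and let $E=\mathbb E\sum_c\varphi(Y_c)$. We claim that $\psi(y)\le19E$.

Let $H=\sum_{l\le r}\varphi(y_{(l)})$ and $t=\tau(y)/r$. Each of the $r$ head coordinates differs in color from all the other head coordinates with probability at least $1/e$. Hence $H\le eE$. If $t\le y_{(r)}$, then $r\varphi(t)\le H$, and the claim follows.

Otherwise, the tail mass of each color has mean $t$ and variance at most $y_{(r)}t\le t^2$. By the Paley–Zygmund inequality, it is at least $t/2$ with probability at least $1/8$. Since $\varphi(t/2)\ge\varphi(t)/2$, we get $r\varphi(t)\le16E$. The claim again follows.

Apply the claim to all rows with one random coloring of the items, and to all columns with one random coloring of the users. The two expected sums total at least $\Phi(x)/19$. Some coloring of one kind therefore attains at least half of this. □

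Each block structure carries a family of low-rank matrices. Given signs $\omega_b$ for the blocks, signs $\xi_j$ for the items, and a permutation $\pi$ of $[n]$, let

$$s_{uj}=\omega_{b(u,j)}\,\xi_j,\qquad M_{uj}=s_{uj}\,\pi(j). \tag{5}$$

Columns of one color are proportional in the first kind of structure, and rows of one color are equal in the second. Thus $M\in\mathcal M_r$. No row of $M$ contains a tie. For uniform $\pi$ and $i\ne j$, checking the four sign combinations gives $\mathbb E_\pi\ell_M(u,i,j)=\frac12-\frac14(s_{ui}-s_{uj})$. Consequently,

$$\frac12-\mathbb E_\pi L_M(u,C,i)=\frac14\Big(s_{ui}-\frac1{|C^i|}\sum_{j\in C^i}s_{uj}\Big). \tag{6}$$

We can now state the bound that replaces Equation 1.

**Theorem 1.** *The following hold for all $m,n,r,d$ and every $\mathcal D$.*

*(a) With probability at least $1-\delta$, every $M\in\mathcal M_r$ satisfies*

$$L_{\mathcal D}(M)\le L_S(M)+3K\big(\Phi(p)+\Phi(q)\big)+\sqrt{\frac{\ln(1/\delta)}{2d}}.$$

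*(b) The expected gap satisfies*

$$\frac{\Phi(q)}{1300}-\frac1{4\sqrt d}\le\mathbb E\Delta\le3K\big(\Phi(p)+\Phi(q)\big).$$

*(c) For every query distribution $\mu$, we have $\ \sup_\kappa\mathbb E\Delta\asymp\max_\kappa\Phi(q)$.*

*Proof. Upper bounds.* Apply Lemma 3 to $p$ and to $q$, and take the coordinatewise minimum of the two schedules. Its tolerances are at most those of either schedule, and its cost is at most the sum of their costs. Symmetrization, Lemma 2 with $J_a=C_a\setminus\{i_a\}$, and Equation 4 give

$$\mathbb E\Delta\le2\Big(\langle q,\lambda\rangle+2\langle p,\lambda\rangle+\frac Kd\operatorname{cost}(\Lambda)\Big)\le2(K+2)\big(\Phi(p)+\Phi(q)\big).$$

Since $K\ge9$, this proves the upper bound in (b). Changing one example changes $\Delta$ by at most $1/d$, so McDiarmid's inequality gives (a).

*Lower bound in (b).* Let $\mathcal M^\circ\subseteq\mathcal M_r$ consist of the matrices with no ties in any row. This set is closed under negation, and $L_{-M}=1-L_M$ on it. Hence

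$$\Delta\ge\max_{M\in\mathcal M^\circ}|L_{\mathcal D}(M)-L_S(M)|. \tag{7}$$

The desymmetrization inequality [16, Lemma 2.3.6] says that the Rademacher average of a centered class is at most twice its expected uniform absolute deviation. Since $|\frac12-L_{\mathcal D}(M)|\le\frac12$, it gives

$$R:=\mathbb E\max_{M\in\mathcal M^\circ}\frac1d\sum_a\sigma_a\Big(\frac12-L_M(z_a)\Big)\le2\,\mathbb E\Delta+\frac1{2\sqrt d}. \tag{8}$$

Take the block structure of Lemma 4 for $q$, and restrict the maximum to the matrices in Equation 5. Average over $\pi$ using Equation 6, maximize over $\omega$, and average over uniform $\xi$. This yields $R\ge\frac1{4d}\sum_b\mathbb E|W_b|$, where

$$W_b=\sum_{a,j}\sigma_a\xi_jw^b_{aj},\qquad w^b_{aj}=[\![(u_a,j)\in b]\!]\Big([\![j=i_a]\!]-\frac{[\![j\in C_a\setminus\{i_a\}]\!]}{k_a}\Big).$$

We use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{9}$$

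Let $N_b$ count the examples with $(u_a,i_a)\in b$, and condition on $S$. Then $\mathbb EW_b^2=\sum_{a,j}(w^b_{aj})^2\ge N_b$. The fourth moment of a Rademacher sum is at most three times its squared variance. Applying this in $\sigma$, then Minkowski's inequality, and then the same fact in $\xi$ gives $\mathbb EW_b^4\le9(\mathbb EW_b^2)^2$. By Equation 9, $\mathbb E[\,|W_b|\mid S\,]\ge\sqrt{N_b}/3$.

The count $N_b$ is binomial with mean $\nu=d\,q(b)$ and second moment at most $\nu+\nu^2$. Equation 9 gives $\mathbb E\sqrt{N_b}\ge\nu/\sqrt{1+\nu}\ge d\,\varphi(q(b))/\sqrt2$. Therefore

$$R\ge\frac1{12\sqrt2}\sum_b\varphi(q(b))\ge\frac{\Phi(q)}{650}.$$

Equation 8 completes the proof of (b).

*Part (c).* Let $\Delta^*=\sup_\kappa\mathbb E\Delta$. Since $p$ is one of the possible choice matrices, (b) gives $\Delta^*\le6K\max_\kappa\Phi(q)$.

For the converse, let users choose uniformly and fix $M\in\mathcal M^\circ$. Given the query, $L_M(z_a)$ is uniform on $\{0,1/k_a,\dots,1\}$. It thus has mean $1/2$ and variance $v\ge1/12$. The sum $X=\sum_a(L_M(z_a)-\frac12)$ has $\mathbb EX^2=dv$ and $\mathbb EX^4\le3(dv)^2+dv/4\le6(dv)^2$. Equations 7 and 9 give $\Delta^*\ge1/(9\sqrt d)$. By (b), $\max_\kappa\Phi(q)/1300\le\Delta^*+\frac1{4\sqrt d}\le\frac{13}4\Delta^*$. □

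By Equation 2, Theorem 1(a) contains Equation 1 with its logarithm removed, up to an absolute constant. Part (c) shows that, for each $\mu$, no bound on the expected gap that is valid for all choice rules has a smaller order.

If all candidate sets have at most $B$ items, then $q\le Bp$ entrywise, so $\Phi(q)\le B\,\Phi(p)$. For large candidate sets, $\Phi(q)$ can be much larger than $\Phi(p)$. The next two sections show that $\Phi(p)$ alone governs learning.

## 4 A Lower Bound for All Learners

We use Assouad's method (see [15]). We hide one sign in each block and perturb the uniform choice rule by an amount too small to reveal that sign.

**Theorem 2.** *For all $m,n,r,d$ and every query distribution $\mu$, we have $\mathcal E(\mu)\ge\Phi(p)/2500$.*

*Proof.* Take the block structure of Lemma 4 for $p$. Let $\theta_b=\theta(p(b))$ and $F=\sum_b\theta_b\,p(b)$. By Equation 3, $F\ge\Phi(p)/38$. Draw all the signs $\omega_b$ and $\xi_j$ independently and uniformly, and define

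$$v_{ui}=\tfrac18\,\theta_{b(u,i)}\,s_{ui},\qquad \kappa(i\mid u,C)=\frac1{|C|}\Big(1+v_{ui}-\frac1{|C|}\sum_{j\in C}v_{uj}\Big).$$

This is a choice rule, and $\kappa(i\mid u,C)\ge1/(2|C|)$. For any ranker $A$, the mean of $L_A(u,C,i)$ over $i\in C$ is $1/2$. Its advantage over a random ordering is therefore

$$\frac12-L_{\mathcal D}(A)=\mathbb E_\mu\,\frac1{|C|}\sum_{i\in C}v_{ui}\Big(\frac12-L_A(u,C,i)\Big). \tag{10}$$

*The best matrix.* Apply Equation 10 to the matrix in Equation 5, and average over $\pi$ using Equation 6. For $i\ne j$ we have $\mathbb E_\xi[s_{ui}s_{uj}]=0$, so all cross terms vanish. The best matrix is at least as good as this average, which gives

$$\mathbb E\Big[\frac12-\min_{M\in\mathcal M_r}L_{\mathcal D}(M)\Big]\ge\frac1{32}\sum_{u,i}p_{ui}\,\theta_{b(u,i)}=\frac F{32}.$$

*The learner.* By Equation 10, its expected advantage is $\frac18\sum_b\theta_b\,\mathbb E[\omega_bG_b]$, where

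$$G_b=\mathbb E_\mu\,\frac1{|C|}\sum_{i\in C:\,(u,i)\in b}\xi_i\Big(\frac12-L_{A_S}(u,C,i)\Big).$$

The quantity $G_b$ is a function of $S$ and $\xi$, and $|G_b|\le p(b)/2$.

Fix all signs except $\omega_b$, and let $\kappa_+$ and $\kappa_-$ be the two remaining choice rules. Then $\kappa_+(i\mid u,C)-\kappa_-(i\mid u,C)=(w_i-\bar w)/|C|$, where $w_i=\frac14\theta_b\xi_i[\![(u,i)\in b]\!]$ and $\bar w$ is its mean over $C$. The Kullback–Leibler divergence for one example is at most the $\chi^2$ divergence, which is at most

$$\mathbb E_\mu\frac2{|C|}\sum_{i\in C}(w_i-\bar w)^2\le\mathbb E_\mu\frac2{|C|}\sum_{i\in C}w_i^2=\frac{\theta_b^2\,p(b)}8\le\frac1{8d}.$$

By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/4$. Hence $\mathbb E[\omega_bG_b]\le\frac12\cdot p(b)\cdot\frac14$, and the learner's expected advantage is at most $F/64$.

The excess risk, averaged over the signs, is thus at least $F/64\ge\Phi(p)/2500$. Some choice of the signs attains at least this average. □

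## 5 Algorithms

### 5.1 Derivation

The term $\Phi(q)$ can exceed $\Phi(p)$ because an item with little exposure may be chosen whenever it appears. Ranking such an item last can cost a full unit of loss. Moving it to the top costs at most $1/(|C|-1)$, whichever item is chosen. We exploit this asymmetry by promoting items about which little is known.

Our algorithm starts from the votes of empirical risk minimizers on random halves of the data. Hanneke and Shaeiri [6] analyzed such votes for classification, using a leave-one-out bound for a truncated loss. We use their comparison between retained and omitted examples. The new step is to shift each vote by the tolerances of its two cells, which cancels the tolerance of the chosen item.

The shifted votes need not be transitive, so we must convert them into a ranking. Ailon and Mohri [2] do this with randomized QuickSort. We need only existence, which has a short proof.

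**Lemma 5.** *Suppose $g(i,j)\in[0,1]$ and $g(i,j)+g(j,i)=1$ for all distinct $i,j\in C$. There is a random ordering of $C$ in which, for each $i$, the expected number of items above $i$ is $y_i=\sum_{j\in C^i}g(i,j)$.*

*Proof.* Represent an ordering by the vector that counts the items above each item. For every $w\in\mathbb R^C$,

$$\langle w,y\rangle=\sum_{\{i,j\}}\big(w_ig(i,j)+w_jg(j,i)\big)\ge\sum_{\{i,j\}}\min\{w_i,w_j\}.$$

The right side is the inner product of $w$ with the ordering by decreasing $w$. So no hyperplane strictly separates $y$ from the orderings, and $y$ lies in their convex hull. □

For a multiset $T$ of examples, let $\widehat M(T)$ minimize $\sum_{z\in T}L_M(z)$ over $\mathcal M_r$. We select the minimizer by a fixed rule that depends only on $T$.

**Algorithm 1** The ranker $A[T]$.

*Input:* a multiset $T$ of examples, the rank $r$, and a query $(u,C)$.

1. Let $Q$ be the multiset consisting of $(u,C)$ and the queries in $T$. By a fixed rule depending only on $Q$, choose a schedule that minimizes
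$$\sum_{(u',C')\in Q}\bar\lambda(u',C')+\operatorname{cost}(\Lambda).$$
2. Let $T'$ keep each example of $T$ independently with probability $1/2$, and let $M'=\widehat M(T')$. For distinct $i,j\in C$, set
$$f(i,j)=\Pr[M'_{ui}<M'_{uj}]+\tfrac12\Pr[M'_{ui}=M'_{uj}].$$
3. Let $g(i,j)$ be $f(i,j)-2\lambda_{ui}+2\lambda_{uj}$, clipped to $[0,1]$.
4. Return the random ordering of Lemma 5, selected by a fixed rule.

The minimum in step 1 exists, because the objective is continuous and diverges as any coordinate tends to zero. Step 4 is valid, because $f(i,j)+f(j,i)=1$ and both the shift and the clipping preserve this identity.

**Algorithm 2** The learner.

*Input:* the sample $S=(z_1,\dots,z_d)$ and the rank $r$.

1. For each integer $t$ with $d/2<t\le d$, let $A_t=A[\{z_1,\dots,z_{t-1}\}]$.
2. Return the uniform mixture $A_S$ of these rankers.

### 5.2 Analysis

We begin with a deterministic leave-one-out bound. Its overhead depends on the queries but not on the choices.

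**Lemma 6.** *Let $z_1,\dots,z_t$ be any examples, and let $T_{-a}$ be their multiset with $z_a$ removed. For every $M\in\mathcal M_r$ and every schedule $\Lambda$,*

$$\sum_{a=1}^tL_{A[T_{-a}]}(z_a)\le\sum_{a=1}^tL_M(z_a)+2K\Big(\sum_{a=1}^t\bar\lambda(u_a,C_a)+\operatorname{cost}(\Lambda)\Big).$$

*Proof.* All $t$ runs of Algorithm 1 have the same multiset $Q$, so they select the same schedule. That schedule minimizes the last term, so it suffices to prove the claim for it.

Let $M_\sigma=\widehat M(\{z_a:\sigma_a=-1\})$. For $j\in C_a\setminus\{i_a\}$, define

$$\ell^{\rm out}_{aj}=\mathbb E[\ell_{M_\sigma}(u_a,i_a,j)\mid\sigma_a=1],\qquad \ell^{\rm in}_{aj}=\mathbb E[\ell_{M_\sigma}(u_a,i_a,j)\mid\sigma_a=-1].$$

In the run that omits $z_a$, we have $f(i_a,j)\le\ell^{\rm out}_{aj}$. Writing $(x)_+=\max\{x,0\}$, we get

$$g(i_a,j)\le\ell^{\rm in}_{aj}+4\lambda_{u_aj}+\big(\ell^{\rm out}_{aj}-\ell^{\rm in}_{aj}-2\lambda_{u_ai_a}-2\lambda_{u_aj}\big)_+. \tag{11}$$

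By Lemma 5, the left side of the claim is the sum of $g(i_a,j)/k_a$ over $a$ and $j$. We sum the three terms of Equation 11 with the same weights.

By the optimality of $M_\sigma$ on the retained examples, the first term contributes

$$2\,\mathbb E\sum_{a:\,\sigma_a=-1}L_{M_\sigma}(z_a)\le2\,\mathbb E\sum_{a:\,\sigma_a=-1}L_M(z_a)=\sum_aL_M(z_a).$$

By Equation 4, the second term contributes at most $8\sum_a\bar\lambda(u_a,C_a)$.

Let $J_a$ be the set of $j$ for which the third term is positive. These sets do not depend on $\sigma$. Since $\ell^{\rm out}_{aj}-\ell^{\rm in}_{aj}=2\,\mathbb E[\sigma_a\ell_{M_\sigma}(u_a,i_a,j)]$, the third term contributes

$$2\,\mathbb E\sum_a\frac{\sigma_a}{k_a}\sum_{j\in J_a}\ell_{M_\sigma}(u_a,i_a,j)-2\sum_a\frac1{k_a}\sum_{j\in J_a}(\lambda_{u_ai_a}+\lambda_{u_aj}).$$

By Lemma 2, this is at most $2K\operatorname{cost}(\Lambda)$. The claim follows because $8\le2K$. □

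We pass from this bound to the risk by the forward and reverse martingale argument of Aden-Ali et al. [1].

**Theorem 3.** *Let $L^*=\min_{M\in\mathcal M_r}L_{\mathcal D}(M)$. For every $\mathcal D$, Algorithm 2 satisfies $\mathbb E\,L_{\mathcal D}(A_S)\le L^*+6K\,\Phi(p)$. With probability at least $1-\delta$,*

$$L_{\mathcal D}(A_S)\le L^*+6K\Big(\Phi(p)+\sqrt{\frac{\ln(2/\delta)}d}\Big).$$

*Consequently, for all $m,n,r,d$ and every query distribution $\mu$,*

$$\mathcal E(\mu)\asymp\Phi(p).$$

*Proof.* Let $M^*$ attain $L^*$, and let $\Lambda$ be the schedule of Lemma 3 for $p$. For $d/2<t\le d$, let

$$X_t=L_{A_t}(z_t)-L_{M^*}(z_t)-2K\bar\lambda(u_t,C_t).$$

Each $X_t$ lies in a fixed interval of length $2K+2$. Conditioning on the past and using Equation 4,

$$\mathbb E[X_t\mid z_1,\dots,z_{t-1}]\ge L_{\mathcal D}(A_t)-L^*-2K\Phi(p). \tag{12}$$

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_d$. Given $\mathcal G_t$, the example $z_t$ is a uniform element of that multiset. Lemma 6 gives

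$$\mathbb E[X_t\mid\mathcal G_t]\le\frac{2K\operatorname{cost}(\Lambda)}t\le4K\Phi(p). \tag{13}$$

Taking expectations in Equations 12 and 13 and averaging over $t$ proves the first claim.

The variables $\mathbb E[X_t\mid z_1,\dots,z_{t-1}]-X_t$ are martingale differences as $t$ increases. Also $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $X_t$ is $\mathcal G_{t-1}$-measurable. So the variables $X_t-\mathbb E[X_t\mid\mathcal G_t]$ are martingale differences as $t$ decreases.

Each sequence has at least $d/2$ terms. By the Azuma–Hoeffding inequality, the average of each is at most $(2K+2)\sqrt{\ln(2/\delta)/d}$ with probability at least $1-\delta/2$. Adding the two bounds and using Equations 12 and 13 proves the second claim, since $4K+4\le6K$.

The last claim follows from the first claim and Theorem 2. □

## 6 Examples

**Uniform exposure.** Let $n$ be even and $r\le\min\{m,n\}$. Draw the user uniformly, and independently draw $C$ uniformly from a fixed pairing of the items. Then $p_{uj}=1/(mn)$. By subadditivity, each row contributes at least $r\varphi(1/(rm))$ and each column at least $r\varphi(1/(rn))$. With Equation 2, this gives

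$$\mathcal E(\mu)\asymp\min\Big\{1,\sqrt{r(m+n)/d}\Big\}.$$

The known worst-case rate thus occurs even when every venue has just one neighbor.

**Local users.** If every row and column of $p$ has at most $r$ nonzero entries, then $\Phi(p)=2\sum_{u,j}\varphi(p_{uj})$. For instance, let $m=n$ and $2\le r\le n$, and show a uniformly drawn user $u$ the items $u$ and $u+1$ modulo $n$. The rate is $\min\{1,\sqrt{n/d}\}$, although the row and column sums are uniform, as in the previous example. User and item frequencies alone therefore do not determine the rate.

**Long tails.** Suppose the $l$-th largest row sum and the $l$-th largest column sum of $p$ are at most $Bl^{-\rho}$, where $1<\rho<2$, and let $d\ge r$. Apply Equation 2 to each row and column, and split the sums at $l=(d/r)^{1/\rho}$. This gives $\Phi(p)=O_{B,\rho}\big((r/d)^{1-1/\rho}\big)$, however large $m$ and $n$ are.

**Large candidate sets.** Our last example shows that a learner may have to leave $\mathcal M_r$ to reach the minimax rate.

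**Proposition 1.** *Let $m=2$ and $r=1$. For every $d$ there is a query distribution with $\Phi(p)=O(d^{-1/3})$ on which every learner that outputs a matrix in $\mathcal M_1$, possibly at random, has expected excess risk at least $1/16$ for some choice rule.*

*Proof.* Take a set $H$ of $k=\lceil d^{1/3}\rceil$ common items, $2d$ rare items, and two further items $x$ and $y$. The user is uniform. Independently, $C=\{x,y\}$ with probability $1/2$, and otherwise $C=H\cup\{v\}$ for a uniform rare item $v$. The rare columns of $p$ have total mass $1/(2k+2)$. By Equation 2,

$$\Phi(p)\le\frac2{\sqrt d}+\sqrt{\frac{2(k+2)}d}+\frac1{2k+2}=O(d^{-1/3}).$$

Give each rare item a *fan*, chosen independently and uniformly from the two users. From $\{x,y\}$, user 1 chooses $x$ and user 2 chooses $y$. From $H\cup\{v\}$, the fan of $v$ chooses $v$, and the other user chooses uniformly from $H$.

Consider the matrix $UV^T$ with $U=(1,-1)^T$, $V_x=1$, $V_y=-1$, distinct values in $(-1,1)$ on $H$, and $V_v=U_{\mathrm{fan}(v)}$. It has zero loss on $\{x,y\}$ and on the queries of fans. On the other queries it ranks $v$ last, which is optimal. It therefore minimizes the expected loss on every query.

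Now let $M=U'V'^T$ be the learner's output. If $U'_1U'_2\ge0$, then $M$ errs on $\{x,y\}$ for at least one user, and its excess risk is at least $1/4$.

If $U'_1U'_2<0$, then $\ell_M(1,v,j)+\ell_M(2,v,j)\ge1$ for every rare item $v$ and every $j\in H$. At least $d$ rare items are absent from the sample. Given the sample and the output, their fans are still uniform. For each of these items, the fan's query has probability $1/(8d)$ and conditional expected loss at least $1/2$. The conditional expected excess risk is therefore at least $1/16$.

The bound thus holds on average over the fans, and hence for some assignment of them. □

The expected excess risk of empirical risk minimization is at most $\mathbb E\Delta$. On this task, then, $\sup_\kappa\mathbb E\Delta\ge1/16$, while Algorithm 2 has excess risk $O(d^{-1/3})$ under every choice rule.

## 7 Conclusion

We determined the worst-case generalization gap and the minimax excess risk of collaborative local ranking for every query distribution, up to absolute constants. The gap depends on which items users may choose. The minimax risk depends only on which items they are shown, and it is attained by promoting items with little exposure. Our algorithm averages exact empirical risk minimizers over exponentially many subsamples, and we leave open how closely an efficient method can approach $\Phi(p)$. We also leave open the rate for a given query distribution when the best matrix is known to have small loss.

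## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023. arXiv:2304.09167.

[2] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

[3] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *ICLR*, 2024. arXiv:2312.00379.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. In *NIPS*, 2011. arXiv:1106.4251.

[6] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[7] B. Kapicioglu, D. S. Rosenberg, R. E. Schapire, and T. Jebara. Collaborative ranking for local preferences. In *AISTATS*, 2014.

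[8] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[9] M. Engelund Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[10] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

[11] S. Negahban, S. Oh, K. K. Thekumparampil, and J. Xu. Learning from comparisons and choices. *Journal of Machine Learning Research*, 19, 2018. arXiv:1704.07228.

[12] D. Park, J. Neeman, J. Zhang, S. Sanghavi, and I. S. Dhillon. Preference completion: Large-scale collaborative ranking from pairwise comparisons. In *ICML*, 2015. arXiv:1507.04457.

[13] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *Journal of Machine Learning Research*, 17, 2016. arXiv:1505.01462.

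[14] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] X. Xi, C. L. Yu, and Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184, 2024.
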